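# The Information Bound for Return Asymmetry Is the Hedging Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely high-frequency prices reveal the third moment, or any other square-integrable feature, of low-frequency returns. Prices are martingales, the observation windows are stationary and ergodic with finite fourth moments, and the target is the average conditional expectation of the feature. The semiparametric efficiency bound is the least mean-square error with which the feature can be hedged by trading the asset. One exactly unbiased estimator, which learns the hedge from earlier windows, attains the bound under every such law and has a consistent standard error. It needs no volatility model and no mixing condition. For moments under bounded volatility, it also attains the exact asymptotic minimax risk without stationarity. Extensions cover the unconditional expectation under weak dependence, small drifts of any shape, and window-constant drifts. For nonconstant continuous prices the realized third cumulant is never efficient. In three Heston calibrations its variance is at least 18, 29 and 72 times the bound.

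## 1 Introduction

The *leverage effect* makes monthly returns skewed even when intraday returns are nearly symmetric. If the cumulative return $R$ over a window $[0,T]$ is a continuous martingale, then $\mathbb E[R_T^3]=\frac32\mathbb E[L]$, where $L=[R,R^2]_T$. This identity, together with its versions based on options, underlies the realized third moments of Neuberger (2012), Choe and Lee (2014), Neuberger and Payne (2021), and Fukasawa and Matsushita (2021).

Jiang, Okhrin and Rockinger (2026), henceforth JOR, separate two problems. Measuring $L$ on the observed path is an infill problem, of the kind studied by Wang and Mykland (2014) and Jacod and Rosenbaum (2013). Learning its expectation is a problem about the mechanism that generates returns. JOR test the null that volatility is independent of the Brownian motion driving returns. In their Heston calibration with correlation $\rho$, the monthly statistic is shifted by only $0.0655\rho$ standard deviations, so high power takes thousands of months. Their distribution theory holds under the null and gives no interval for the size of the asymmetry. This leaves a basic question open: *how much information about the mechanism does a window contain?*

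We answer it for a general window payoff $F$, such as $R_T^3$. Let $m_k$ be the conditional expectation of the payoff of window $k$ given past prices, and let $\bar m_K$ be its average over $K$ windows. For martingale prices $X$ with stationary ergodic windows, finite fourth moments and $F\in L^2$, the efficiency bound for $\bar m_K$ is
$$
\Sigma=\min_{\phi}\ \mathbb E\Big[\Big(F_1-m_1-\int_0^T\phi_u\,dX_u\Big)^2\Big],\tag{1}
$$
where $\phi$ ranges over predictable positions. We construct statistics that satisfy, under every such law with $\Sigma>0$,
$$
\frac{\sqrt K\,(\widehat m_K-\bar m_K)}{\sqrt{\widehat\Sigma_K}}\ \xrightarrow{d}\ \mathcal N(0,1),\qquad \widehat\Sigma_K\xrightarrow{p}\Sigma .\tag{2}
$$
Leverage, jumps, rough volatility and long memory are all allowed. The sampling frequency may grow arbitrarily slowly.

Formula (1) shows what the realized third cumulant loses. Since $\frac32L=R_T^3-\int3R^2\,dR$, it hedges the cube as if future volatility were zero. Much of its variance can therefore be traded away.

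Several ingredients are known. The projection (1) is that of Föllmer and Sondermann (1986). Potters, Bouchaud and Sestovic (2001) use hedging gains to reduce the variance of simulated and historical option prices. Alexander and Rauch (2017) optimize within a class of realized moments built from traded contracts. That moment restrictions improve on sample averages is familiar for independent data (Brown and Newey, 1998; Ai and Chen, 2012) and Markov chains (Müller, Schick and Wefelmeyer, 2001). For general time series, Hansen (1985) and Christensen and Sørensen (2008) obtain optimality within classes of estimating equations. Averages of conditional expectations appear as targets in van der Laan and Malenica (2018). Our learning rule is that of Zinkevich (2003), used in the spirit of universal prediction (Györfi and Ottucsák, 2007).

To our knowledge, the new parts are a lower bound over all estimators for non-Markov martingales, its attainment by one procedure under ergodicity alone, the exact minimax risk over all bounded volatility dynamics, and the efficiency theory under drift.

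Section 2 sets out the model. Section 3 gives the bound, the estimator and the minimax theorem. Section 4 treats drift, Section 5 evaluates the bound in the Heston model, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model and Background

### 2.1 Setup: prices, windows, and payoffs

Let $X=(X_t)_{t\in\mathbb R}$, with $X_0=0$, be the canonical càdlàg process of $d$ log-prices. Let $\mathcal F_t$ be generated by its increments up to time $t$, and put $\mathcal H_k=\mathcal F_{kT}$. Window $k$ has the return path
$$
R^{(k)}_u=X_{(k-1)T+u}-X_{(k-1)T},\qquad 0\le u\le T,
$$
and $R=R^{(1)}$. We observe windows $1,\dots,K$ on a grid of mesh $T/n$. Limits are taken as $K\to\infty$, with $n=n_K\to\infty$ at any speed.

Write $\mathcal M$ for the set of laws under which $(X_t)_{t\ge0}$ is an $(\mathcal F_t)$-martingale. Expectations without a subscript refer to the true law $P$.

**Assumption 1 (Martingale condition).** $P\in\mathcal M$.

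**Assumption 2 (Ergodic windows).** The sequence $(R^{(k)})_{k\in\mathbb Z}$ is strictly stationary and ergodic, and $\mathbb E|R_T|^4<\infty$.

**Assumption 3 (Payoff).** For each $n$, $F_k^n$ is a fixed real function of the sampled returns of window $k$. It is square-integrable, and $F_k^n\to F_k$ in $L^2(P)$ as $n\to\infty$.

The leading example is $F^n_k=F_k=(R_T^{(k)})^3$, which needs a sixth moment. Others are co-skewness between assets and the tail asymmetry $\mathbf 1\{R_T>x\}-\mathbf 1\{R_T<-x\}$. Under bounded volatility, JOR's statistic $\widehat{QC}_T$ is an example with limit $L$.

### 2.2 The mechanism-level target

For a law $Q$, define
$$
\bar m_K(Q)=\frac1K\sum_{k=1}^K\mathbb E_Q[F^n_k\mid\mathcal H_{k-1}],\qquad \bar m_K=\bar m_K(P).
$$
For the cube, this is the average third cumulant of the distributions from which the observed window returns were drawn. It is defined without stationarity, and under Assumptions 2–3 it converges to $\mathbb E[F_1]$. Section 3.4 treats $\mathbb E[F_1]$ itself.

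If the payoff is odd in the return path, then $\bar m_K=0$ under JOR's independence null. The same holds when volatility reacts to returns symmetrically in their sign.

### 2.3 Background: the hedging decomposition

An *elementary gain* in window $k$ is a finite sum of terms $\psi\,(X^i_t-X^i_s)$, where $(k-1)T\le s<t\le kT$ and $\psi$ is bounded and $\mathcal F_s$-measurable. Let $\mathcal G_k$ be the closure of these gains in $L^2(P)$. It consists of the square-integrable martingale integrals against $X$ over the window. Define the *residual space* $\mathcal R_k$ by the orthogonal sum
$$
L^2(\mathcal H_k)=L^2(\mathcal H_{k-1})\oplus\mathcal G_k\oplus\mathcal R_k .
$$
The corresponding decomposition of the payoff is
$$
F_k=m_k+G_k+N_k,\qquad \Sigma=\Sigma(F)=\mathbb E[N_1^2].\tag{3}
$$
This $\Sigma$ is the quantity in (1).

## 3 Contribution

### 3.1 The information bound

Let $\mathcal B_K(C)$ be the set of laws with an $\mathcal H_K$-measurable density $Z>0$ with respect to $P$ such that $\mathbb E[Z\mid\mathcal H_0]=1$ and $\mathbb E[Z^2]\le C$. Put $\mathcal M_K(C)=\mathcal B_K(C)\cap\mathcal M$. These are martingale mechanisms that $K$ windows cannot separate from $P$ with certainty. Throughout, $\zeta$ is standard normal, and a *loss* is a bounded, continuous, nondecreasing function $\ell:[0,\infty)\to[0,\infty)$.

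**Theorem 1 (Lower bound).** *Let Assumptions 1–3 hold.*

*(i) Fix $K$ and $n$. A statistic $U\in L^2(\mathcal H_K)$ satisfies $\mathbb E_Q[U-\bar m_K(Q)]=0$ for every $Q\in\mathcal M$ with bounded $P$-density if and only if*
$$
U=\frac1K\sum_{k=1}^K(F^n_k-G_k')\quad\text{for some }G'_k\in\mathcal G_k .
$$
*In that case $K\,\mathbb E[(U-\bar m_K)^2]\ge\Sigma(F^n)$.*

*(ii) For arbitrary $\mathcal H_K$-measurable estimators $U_K$ and every loss $\ell$,*
$$
\lim_{C\to\infty}\liminf_{K\to\infty}\sup_{Q\in\mathcal M_K(C)}\mathbb E_Q\,\ell\big(\sqrt K\,|U_K-\bar m_K(Q)|\big)\ \ge\ \mathbb E\,\ell\big(\sqrt\Sigma\,|\zeta|\big).
$$

Part (i) says that every model-free unbiased estimator is a hedged payoff. Part (ii) covers biased estimators too, and allows them a continuous record and the infinite past. The laws in $\mathcal M_K(C)$ are equivalent to $P$. Hence knowledge of almost sure path properties, such as continuity, volatility bounds or the spot leverage, does not lower the bound.

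**Corollary 1 (Inefficiency of the realized third cumulant).** *Let Assumptions 1–2 hold, with $d=1$, $X$ continuous and $0<\mathbb E[R_T^6]<\infty$. For $F=R_T^3$, and with $L^{(k)}$ the value of $L$ in window $k$,*
$$
K\,\mathbb E\Big[\Big(\frac1K\sum_{k=1}^K\tfrac32L^{(k)}-\bar m_K\Big)^2\Big]\ \ge\ \Sigma+\frac{(\mathbb E[R_T^4])^2}{4\,\mathbb E[R_T^2]} .
$$

### 3.2 An estimator that attains the bound

We first list a countable family of trades. A trade consists of an asset $i$, times $0\le s<t\le T$, and a position
$$
\psi=\cos\Big(\sum_{l=1}^r a_l^\top(X_s-X_{s_l})\Big)\quad\text{or}\quad\psi=\sin\Big(\sum_{l=1}^r a_l^\top(X_s-X_{s_l})\Big).
$$
Here $a_l\in\mathbb Q^d$, the times $s_l\le s$ may be negative, and all times are rational multiples of $T$. Number the trades by $p\ge1$, and let $g^\circ\in\ell^2$ have coordinates $2^{-p}\psi\,(X^i_t-X^i_s)$.

The observable vector $g_k$ is obtained by shifting $g^\circ$ to window $k$ and rounding all times up to the grid. Coordinates that need prices before time zero are set to zero. Define $z_k$ in the same way from the values $2^{-p}\psi$ of the trades with $s=0$. It is known when window $k$ opens.

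Given responses $Y_j$ and regressors $x_j\in\ell^2$ for $j\le J$, set $\beta_1=0$ and
$$
\beta_{j+1}=\Pi\Big(\beta_j+J^{-1/2}\big(\Pi(Y_j)-\langle\beta_j,x_j\rangle\big)x_j\Big),\tag{4}
$$
where $\Pi$ is the projection onto the ball of radius $J^{1/8}$, in $\mathbb R$ or in $\ell^2$.

Run (4) with $J=K$ and $Y_k=F_k^n$. Call the fitted values $\langle\beta_k,x_k\rangle$ the *learned gains* $\widehat G_k$ when $x_k=g_k$, and the *forecasts* $\widehat p_k$ when $x_k=z_k$. Define
$$
\widehat m_K=\frac1K\sum_{k=1}^K(F^n_k-\widehat G_k),\qquad
\widehat\Sigma_K=\frac1K\sum_{k=1}^K(F^n_k-\widehat G_k-\widehat p_k)^2 .
$$
Because $\beta_k$ is chosen before window $k$, $\widehat m_K$ is exactly unbiased for every $K$ and $n$, under every martingale law with integrable payoffs.

**Theorem 2 (Efficiency under every ergodic law).** *Under Assumptions 1–3,*
$$
\sqrt K(\widehat m_K-\bar m_K)-\frac1{\sqrt K}\sum_{k=1}^KN_k\longrightarrow0\quad\text{in }L^2(P).\tag{5}
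$$
*For every $C$ and every sequence $Q_K\in\mathcal M_K(C)$, under $Q_K$,*
$$
\sqrt K\big(\widehat m_K-\bar m_K(Q_K)\big)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\widehat\Sigma_K\xrightarrow{p}\Sigma .
$$
*Hence $\widehat m_K$ attains the bound of Theorem 1(ii) for every loss. For finitely many payoffs the convergence is joint, with covariance $\mathbb E[N_1N_1^\top]$, and the average cross-products of the residuals estimate this matrix consistently.*

The joint statement gives cross-sectional inference for a fixed number of assets, with no restriction on their dependence beyond Assumptions 1–2. If the payoff can be replicated, as in a complete model of path-dependent volatility, then $\Sigma=0$. The estimator then converges faster than $K^{-1/2}$ without being told the model.

**Corollary 2 (Optimal test of asymmetry).** *Suppose also that $\bar m_K=0$ under $P$ and that $\Sigma>0$. The test that rejects when $\sqrt K\,\widehat m_K<-z_{1-\alpha}\widehat\Sigma_K^{1/2}$ has asymptotic size $\alpha$. Its power tends to*
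$$
\Phi\big(\delta/\sqrt\Sigma-z_{1-\alpha}\big)
$$
*against every sequence $Q_K\in\mathcal M_K(C)$ with $\sqrt K\,\bar m_K(Q_K)\xrightarrow{p}-\delta<0$. No test of asymptotic level $\alpha$ under $P$ has a larger worst-case limiting power over all such sequences and all $C$.*

*Remark 1 (Fixed sampling frequency).* A sampled martingale, held constant between grid points, is again a martingale, and the rounded trades span its gains. Theorems 1 and 2 therefore hold for fixed $n$ as well. The past is then the sampled past, and $\Sigma$ is the error of the best hedge on the grid.

### 3.3 The minimax risk over all volatility dynamics

We now drop stationarity. Let $d=1$ and $0<\underline\sigma\le\overline\sigma<\infty$. Let $\mathcal S\subset\mathcal M$ consist of the laws under which, for $t\ge0$, $X$ is continuous and $[X]_t=\int_0^t\sigma_u^2\,du$ with $\underline\sigma\le\sigma_u\le\overline\sigma$. Let $\mathcal C$ be the corresponding set of laws of one window. For $\pi\in\mathcal C$, write $\Sigma_\pi$ for the value of (1) when the windows are independent with law $\pi$.

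**Theorem 3 (Exact minimax risk).** *Let $F_k^n=f(R^{(k)}_T)$, with $f$ continuous and of polynomial growth. Put $\Sigma^*=\sup_{\pi\in\mathcal C}\Sigma_\pi$. Then*
$$
\lim_{K\to\infty}\inf_{U}\sup_{Q\in\mathcal S}K\,\mathbb E_Q\big[(U-\bar m_K(Q))^2\big]
=\lim_{K\to\infty}\sup_{Q\in\mathcal S}K\,\mathbb E_Q\big[(\widehat m_K-\bar m_K(Q))^2\big]=\Sigma^*,
$$
*where the infimum is over all estimators. For $f(x)=x^3$,*
$$
\tfrac13(\overline\sigma^2-\underline\sigma^2)^2\,\overline\sigma^2T^3\ \le\ \Sigma^*\ \le\ (\overline\sigma^2-\underline\sigma^2)^2\,\overline\sigma^2T^3 .\tag{6}
$$

Thus the same estimator is optimal both in the worst case and at each ergodic law. By (6), the cost of learning the third moment comes from uncertainty about volatility. It vanishes as the band narrows, while the variance of $\frac32L$ does not.

### 3.4 The unconditional expectation

Under ergodicity alone, $\bar m_K$ may approach $\mathbb E[F_1]$ slowly. Inference on $\mathbb E[F_1]$ at rate $\sqrt K$ calls for a further condition.

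**Assumption 4 (Weak dependence).** $F^n_k=F_k$, and there is $D_1\in\mathcal G_1\oplus\mathcal R_1$ whose shifts $D_k$ satisfy $\|\sum_{k\le K}(F_k-\mathbb E[F_1]-D_k)\|_2=o(\sqrt K)$.

This holds if $\sum_k\|\mathbb E[F_k\mid\mathcal H_0]-\mathbb E[F_1]\|_2<\infty$ (Gordin, 1969). Split $D_k=G_k^\infty+N_k^\infty$ as in (3), and put $\Sigma_\infty=\mathbb E[(N_1^\infty)^2]$. The hedge now also offsets news about later windows.

Group the windows into $J=\lfloor K/b\rfloor$ consecutive batches $I_j$ of length $b=\lfloor K^{1/3}\rfloor$. Let $\bar F_j$ be the mean payoff before batch $j$, with $\bar F_1=0$. Run (4) with
$$
Y_j=b^{-1/2}\sum_{k\in I_j}(F_k-\bar F_j),\qquad x_j=b^{-1/2}\sum_{k\in I_j}g_k,
$$
and set
$$
\widehat m^\infty_K=\frac1{Jb}\sum_{j}\sum_{k\in I_j}\big(F_k-\langle\beta_j,g_k\rangle\big),\qquad
\widehat\Sigma^\infty_K=\frac1J\sum_j\big(Y_j-\langle\beta_j,x_j\rangle\big)^2 .
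$$

For a bounded $S\in\mathcal R_1$ with shifts $S_k$, and for $t\in\mathbb R$, define for large $K$
$$
\frac{dQ_{S,t}}{dP}=\prod_{k=1}^K\Big(1+\frac{tS_k}{\sqrt K}\Big).\tag{7}
$$
These are martingale laws, as the proof of Theorem 1 shows. They need not be stationary, so we write the target as $e_K(Q)=K^{-1}\sum_k\mathbb E_Q[F_k]$. Under $P$ it equals $\mathbb E[F_1]$.

**Theorem 4 (Unconditional expectation).** *Let Assumptions 1–4 hold. Under each $Q_{S,t}$, and in particular under $P$,*
$$
\sqrt K\big(\widehat m_K^\infty-e_K(Q_{S,t})\big)\xrightarrow{d}\mathcal N(0,\Sigma_\infty),\qquad \widehat\Sigma_K^\infty\xrightarrow{p}\Sigma_\infty .
$$
*For all estimators $U_K$ and every loss, with $I$ ranging over finite subsets of $\mathbb R$,*
$$
\sup_{S,\,I}\liminf_{K\to\infty}\max_{t\in I}\mathbb E_{Q_{S,t}}\ell\big(\sqrt K|U_K-e_K(Q_{S,t})|\big)\ge\mathbb E\,\ell\big(\sqrt{\Sigma_\infty}|\zeta|\big).
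$$

## 4 Implementation with Drift

In this section $d=1$ and $X$ is continuous.

### 4.1 Small drifts of arbitrary shape

Let $\lambda$ be predictable, possibly depending on $K$, with $\int_0^{KT}\lambda^2\,d[X]\le c$ for a fixed $c$. Let $Q_K^\lambda$ have as its $P$-density the stochastic exponential of $\int_0^{KT}\lambda\,dX$. This change of measure adds the drift $\lambda\,d[X]$ to the price and preserves the martingales orthogonal to it. The constant $c$ bounds the cumulated squared Sharpe ratio. An annual ratio of $0.4$ over 27 years gives $c\approx4.3$.

**Theorem 5 (Only the efficient hedge is immune to drift).** *Let Assumptions 1–3 hold. Under every such sequence $Q_K^\lambda$,*
$$
\sqrt K\big(\widehat m_K-\bar m_K(P)\big)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\widehat\Sigma_K\xrightarrow{p}\Sigma .
$$
*Conversely, let $G_k'$ be the shifts of a gain $G_1'\ne G_1$. Then, under some such sequence, $\sqrt K\{K^{-1}\sum_k(F_k^n-G_k')-\bar m_K(P)\}$ has a normal limit with nonzero mean.*

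So $\widehat m_K$ estimates the asymmetry of the mechanism with its drift removed, and the test of Corollary 2 keeps its size. The drift may vary within windows and depend on volatility.

### 4.2 Window-constant drifts of arbitrary size

JOR's operational model gives each window its own unknown drift.

**Assumption 5 (Window-constant drift).** In a possibly larger filtration, $R_u^{(k)}=\alpha_ku+M_{(k-1)T+u}-M_{(k-1)T}$, where $M$ is a continuous martingale with volatility in $[\underline\sigma,\overline\sigma]$. The sequence $(R^{(k)})$ is stationary and ergodic.

Call a position *neutral* if $\int_0^T\phi_u\,du=0$. Its gain equals $\int\phi\,dM$, whatever the drift. Replace each increment $X_t-X_s$ in the elementary gains and in the trades by
$$
(T-t)(X_t-X_s)-(t-s)(X_T-X_t),\tag{8}
$$
using the rounded times throughout for sampled trades. This is the forward differencing used for fixed effects in panels (Chamberlain, 1992; Arellano and Bover, 1995). Let $\mathcal M^0$ be the set of laws under which these elementary gains are integrable with mean zero in all windows $k\ge1$.

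**Theorem 6 (Efficiency under window-constant drift).** *Under Assumptions 3 and 5, Theorems 1 and 2 and Corollary 2 hold for the modified gains and estimator, with $\mathcal M^0$ in place of $\mathcal M$ and with the bound*
$$
\Sigma^0=\min_{\phi\ \mathrm{neutral}}\mathbb E\Big[\Big(F_1-m_1-\int_0^T\phi_u\,dX_u\Big)^2\Big],
$$
*where $\phi$ is $(\mathcal F_t)$-predictable and $\mathbb E\int_0^T\phi_u^2\,du<\infty$.*

The class $\mathcal M^0$ also contains drifts that move as martingales within each window. The lower bound refers to this class, and we do not claim it for the smaller class of exactly constant drifts.

The theorem applies to JOR's demeaned statistic, whose limit is $L^0=2\int_0^T\widetilde R_u\sigma_u^2\,du$ with $\widetilde R_u=R_u-(u/T)R_T$. For any constant $w$, the neutral position $\phi_u=w(T-2u)$ gives
$$
\Sigma^0\le4\,\mathbb E\Big[\Big(\int_0^T\widetilde R_u(\sigma_u^2-w)\,du\Big)^2\Big].
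$$
At constant volatility the bound is therefore zero, although $L^0$ has variance $\sigma^6T^3/3$.

## 5 Heston Framework

Take the martingale part of JOR's simulation design. The windows are independent, each starts at $v_0=\theta$, and
$$
dR_u=\sqrt{v_u}\,dW^x_u,\qquad dv_u=\kappa(\theta-v_u)\,du+\xi\sqrt{v_u}\,dW_u^v,\qquad d[W^x,W^v]_u=\rho\,du,
$$
with $\kappa,\theta,\xi>0$ and $2\kappa\theta\ge\xi^2$. Put $A(u)=\int_0^ue^{-\kappa s}ds$ and $B(u)=\int_0^use^{-\kappa s}ds$.

**Proposition 1 (The bound in closed form).** *For $F=R_T^3$, the mean is $m=3\rho\xi\theta\{T-A(T)\}/\kappa$, and*
$$
\Sigma=9\xi^2(1-\rho^2)\int_0^T\Big\{A(T-u)^2q(u)+\rho^2\xi^2\theta\,B(T-u)\big[2A(T-u)A(u)+B(T-u)\big]\Big\}du,
$$
*where $q(u)=\theta^2u+\frac12\xi^2\theta A(u)^2+2\rho^2\xi^2\theta B(u)$. Moreover $\operatorname{Var}(\frac32L)\ge\Sigma+\frac94\theta^3T^3$. If $|\rho|<1$, then*
$$
\frac{m^2}{\Sigma}\longrightarrow\frac{3\rho^2}{1-\rho^2}\qquad\text{as }T\to0 .\tag{9}
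$$

The limit (9) does not involve $\xi$, $\theta$ or $\kappa$. The skewness of a short window tends to zero, but its signal-to-noise ratio does not.

**Table 1.** The calibration $\kappa=1.5$, $\theta=0.04$, $\xi=0.3$, $T=1/12$. The third column uses JOR's fitted slope $0.0655$.

| $\rho$ | Efficient shift $\lvert m\rvert/\sqrt\Sigma$ | Shift of JOR's statistic | Lower bound on $\operatorname{Var}(\frac32L)/\Sigma$ |
|---|---|---|---|
| $-0.3$ | 0.53 | 0.020 | 18 |
| $-0.7$ | 1.56 | 0.046 | 29 |
| $-0.9$ | 3.16 | 0.059 | 72 |

Table 1 compares asymptotic information per window, and the squared shifts differ by factors of about 700 or more. It leaves out the finite-sample cost of learning the hedge and of trading on a finite grid. The gap between the two shifts also includes the price JOR pay for exact drift removal and for a null distribution that is valid in a single window.

## 6 Conclusion

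For ergodic martingale prices, the information that a window carries about a feature of the return distribution is set by the part of that feature which cannot be hedged. A hedge learned from past windows extracts all of this information asymptotically and, when the bound is positive, yields confidence intervals in the presence of leverage. In the Heston benchmark, most of the noise in the realized third cumulant is removable.

The efficiency statements are asymptotic, and our list of trades was chosen for generality rather than speed. Practical versions should begin with positions built from $3R^2$ and a variance forecast. Their finite-sample behavior, microstructure noise, and drifts that are both large and freely time-varying remain to be studied.

## A Appendix

For random variables $Y_1,\dots,Y_J$, write $\|Y\|_J^2=J^{-1}\sum_j\mathbb E[Y_j^2]$. For $Q\in\mathcal B_K(C)$ and any event $E$, we have $Q(E)\le\{CP(E)\}^{1/2}$. Hence convergence in $P$-probability carries over to every sequence in $\mathcal B_K(C)$.

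### A.i Three lemmas

**Lemma 1 (Density).** *Let Assumptions 1–2 hold.*

*(a) The coordinates of $g^\circ$ span a dense subspace of $\mathcal G_1$. The positions $\psi$ with $s=0$ span a dense subspace of $L^2(\mathcal H_0)$. Each of these variables is the $L^2$ limit of its rounded version as $n\to\infty$.*

*(b) The bounded elements of $\mathcal R_1$ are dense in $\mathcal R_1$.*

*Proof.* (a) By Doob's inequality, $\sup_u|R_u|\in L^4$. Right-continuity and dominated convergence give the claim about rounding. They also allow us to move the endpoints of an elementary gain rightward to rational multiples of $T$.

For such an $s$, $\mathcal F_s$ is generated by the increments $X_s-X_{s'}$ with $s'\le s$ a rational multiple of $T$. By uniqueness of Fourier transforms and a monotone class argument, the positions $\psi$ span a dense subspace of $L^2(\mathcal F_s,\nu)$ for every finite measure $\nu$. Take $d\nu=(X_t^i-X_s^i)^2dP$ for the gains, and $\nu=P$ for $\mathcal H_0$.

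(b) Let $f\in\mathcal R_1$ be orthogonal to $\mathcal R_1\cap L^\infty$. The latter space is the annihilator of $L^2(\mathcal H_0)+\mathcal G_1$, viewed as a subspace of $L^1(\mathcal H_1)$. By the Hahn–Banach theorem, $c_r+G^r\to f$ in $L^1$ for some $c_r\in L^2(\mathcal H_0)$ and elementary gains $G^r$. Conditioning on $\mathcal H_0$ gives $c_r\to0$. Hence $G^r\to f$ in $L^1$.

We use a theorem of Yor (1978); see Delbaen and Schachermayer (2006, Chapter 15). If stochastic integrals against an $\mathbb R^d$-valued martingale are uniformly integrable martingales and their terminal values converge in $L^1$, then the limit is the terminal value of another such integral.

Apply it in the usual augmentation of the filtration. This does not enlarge $\mathcal G_1$, because an $\mathcal F_{s+}$-measurable position can be opened at $s+\varepsilon$. Since $f\in L^2$, the limiting integral is a square-integrable martingale. So $f\in\mathcal G_1\cap\mathcal R_1=\{0\}$. ∎

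**Lemma 2 (Learning inequality).** *Under any law, the recursion (4) satisfies, for every fixed $u\in\ell^2$ with $|u|\le J^{1/8}$,*
$$
\|Y-\langle\beta,x\rangle\|_J\le\|Y-\langle u,x\rangle\|_J+2\|Y-\Pi(Y)\|_J+J^{-1/8}\Big(1+\max_j\mathbb E\big[|x_j|^2(1+|x_j|)^2\big]\Big)^{1/2}.
$$

*Proof.* This is the argument of Zinkevich (2003). Put $\gamma=J^{-1/2}$, $e_j=\Pi(Y_j)-\langle\beta_j,x_j\rangle$ and $e_j'=\Pi(Y_j)-\langle u,x_j\rangle$. Projection does not increase the distance to $u$, so
$$
|\beta_{j+1}-u|^2\le|\beta_j-u|^2+2\gamma e_j(e_j'-e_j)+\gamma^2e_j^2|x_j|^2 .
$$
Now $2e(e'-e)\le e'^2-e^2$ and $|e_j|\le J^{1/8}(1+|x_j|)$. Summing over $j$ gives
$$
\frac1J\sum_j(e_j^2-e_j'^2)\le J^{-1/4}\Big(1+\frac1J\sum_j|x_j|^2(1+|x_j|)^2\Big).
$$
Take expectations and square roots, and apply the triangle inequality. ∎

**Lemma 3 (Change of measure).** *Let $\eta_1,\dots,\eta_K$ be square-integrable $(\mathcal H_k)$-martingale differences under $P$, possibly depending on $K$. Let $Q=Q_K\in\mathcal B_K(C)$.*

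*(a) Both $K^{-1/2}\,\mathbb E_Q|\sum_k\eta_k|$ and $K^{-1/2}\,\mathbb E_Q\sum_k|\mathbb E_Q[\eta_k\mid\mathcal H_{k-1}]|$ are at most $\sqrt C\,\|\eta\|_K$.*

*(b) Let the windows be stationary and ergodic. Suppose $\|\eta-\eta^\circ\|_K\to0$, where the $\eta_k^\circ$ are the shifts of a fixed square-integrable martingale difference. Then, under $Q_K$,*
$$
K^{-1/2}\sum_k\big(\eta_k-\mathbb E_Q[\eta_k\mid\mathcal H_{k-1}]\big)\xrightarrow{d}\mathcal N\big(0,\mathbb E[(\eta_1^\circ)^2]\big).
$$

*Proof.* (a) The first bound is the Cauchy–Schwarz inequality. For the second, let $Z_k=\mathbb E[Z\mid\mathcal H_k]$. By Bayes' rule,
$$
Z_{k-1}\,\mathbb E_Q[\eta_k\mid\mathcal H_{k-1}]=\mathbb E[(Z_k-Z_{k-1})\eta_k\mid\mathcal H_{k-1}].\tag{10}
$$
So the $k$-th term has $Q$-mean at most $\|Z_k-Z_{k-1}\|_2\|\eta_k\|_2$. Sum over $k$ and use $\sum_k\|Z_k-Z_{k-1}\|_2^2\le C$.

(b) Truncating $\eta_k^\circ$ and recentering conditionally gives bounded stationary martingale differences $S_k$ with $\|S_1-\eta^\circ_1\|_2\le\varepsilon$. Put $a_k=\mathbb E_Q[S_k\mid\mathcal H_{k-1}]$. By (a), $K^{-1}\sum_k|a_k|\to0$ in $L^1(Q)$. Together with the ergodic theorem, this gives $K^{-1}\sum_k(S_k-a_k)^2\to\mathbb E[S_1^2]$ in $Q$-probability.

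The $S_k-a_k$ are bounded $Q$-martingale differences. The martingale central limit theorem (McLeish, 1974) therefore gives the claim for $S$. By (a), replacing $S$ by $\eta$ changes the normalized sum by at most $2\sqrt C(\varepsilon+o(1))$ in $L^1(Q)$. Let $\varepsilon\to0$. ∎

### A.ii Proofs for Section 3

**Proof of Theorem 1.** (i) Put $H=U-K^{-1}\sum_kF^n_k$. Unbiasedness means $\mathbb E_Q[H]=0$. This holds if $H$ is a sum of gains, because a bounded density preserves $L^2$ limits.

Conversely, let $|S|\le\frac12$, where $S$ either lies in some $\mathcal R_k$ with $1\le k\le K$, or is a centered $\mathcal H_0$-measurable variable. Then $S$ is orthogonal to all gains, so $1+S$ is the density of a law in $\mathcal M$. Hence $\mathbb E[H]=\mathbb E[HS]=0$. By Lemma 1(b), $H\in\mathcal G_1\oplus\dots\oplus\mathcal G_K$. The projection of $U-\bar m_K$ on $\mathcal R_k$ is then $K^{-1}$ times that of $F_k^n$, which gives the inequality.

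(ii) We may assume $\Sigma>0$. Fix a bounded nonzero $S\in\mathcal R_1$ and consider (7). If $G$ is an elementary gain in window $k\le K$, then so is $Z_{k-1}G$, and
$$
\mathbb E_{Q_{S,t}}[G]=\mathbb E\big[Z_{k-1}G\,(1+tS_k/\sqrt K)\big]=0 .
$$
Gains in later windows clearly keep mean zero. Also $\mathbb E[Z^2]\le\exp(t^2\|S\|_\infty^2)$. Thus, for $t$ in a finite set and $K$ large, $Q_{S,t}\in\mathcal M_K(C)$ with a fixed $C$.

A Taylor expansion, the ergodic theorem and the martingale central limit theorem give local asymptotic normality:
$$
\log Z=\frac t{\sqrt K}\sum_kS_k-\frac{t^2}2\mathbb E[S^2]+o_P(1),\qquad \frac1{\sqrt K}\sum_kS_k\xrightarrow{d}\mathcal N(0,\mathbb E[S^2]).\tag{11}
$$
By Assumption 3 and the ergodic theorem, the target moves by
$$
\sqrt K\big(\bar m_K(Q_{S,t})-\bar m_K\big)=\frac tK\sum_k\mathbb E[S_kF_k^n\mid\mathcal H_{k-1}]\xrightarrow{p}t\,\mathbb E[SN_1].\tag{12}
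$$

Since $\ell$ is bounded and uniformly continuous, the risk of $U_K$ differs by $o(1)$ from the risk of $\sqrt K(U_K-\bar m_K)$ as an estimator of $t\,\mathbb E[SN_1]$. We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) to (11). It states that the supremum, over finite sets of $t$, of the lower limit of the maximal risk is at least
$$
\mathbb E\,\ell\big(|\zeta|\,|\mathbb E[SN_1]|/\|S\|_2\big).
$$
By Lemma 1(b) we may let $S\to N_1$ in $L^2$. ∎

**Proof of Corollary 1.** Itô's formula gives $\frac32L=R_T^3-3\int R^2dR$. The integral lies in $\mathcal G_1$ by the Burkholder–Davis–Gundy and Doob inequalities. Hence $\frac32L=m_1+G'+N_1$ for some $G'\in\mathcal G_1$, and the left side of the claim equals $\Sigma+\mathbb E[G'^2]$. Since $R_T\in\mathcal G_1$,
$$
\mathbb E[G'R_T]=\tfrac32\mathbb E[LR_T]=3\,\mathbb E\int_0^TR_u^2\,d[R]_u=\tfrac12\mathbb E[R_T^4].
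$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 2.** *Step 1: the hedge is learned.* By Minkowski's inequality, $\mathbb E|g_k|^4\le16\,\mathbb E|R_T|^4$. By Assumption 3, $\|F^n-F\|_K\to0$ and $\|F^n-\Pi(F^n)\|_K\to0$. For any finitely supported $u$, Lemma 2 therefore gives
$$
\|F-\widehat G\|_K\le\|F-\langle u,g\rangle\|_K+o(1).
$$
The vector $\beta_k$ is bounded and $\mathcal H_{k-1}$-measurable, so $\widehat G_k\in\mathcal G_k$. For any gains $G_k'\in\mathcal G_k$, orthogonality gives
$$
\|F-G'\|_K^2=\mathbb E[m_1^2]+\Sigma+\|G-G'\|_K^2 .
$$
The trades in the support of $u$ need presample prices in only finitely many windows. Hence
$$
\limsup_K\|G-\widehat G\|_K\le\|G_1-\langle u,g^\circ\rangle\|_2 .
$$
By Lemma 1(a), the right side can be made arbitrarily small, so $\|G-\widehat G\|_K\to0$. The same argument with $z_k$ and $L^2(\mathcal H_{k-1})$ gives $\|m-\widehat p\|_K\to0$.

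*Step 2: the limit law.* Let $\eta_k=F_k^n-\mathbb E[F_k^n\mid\mathcal H_{k-1}]-\widehat G_k$. These are martingale differences, and $\|\eta-N\|_K\to0$ by Step 1. This is (5). For $Q\in\mathcal M_K(C)$ we have $\mathbb E_Q[\widehat G_k\mid\mathcal H_{k-1}]=0$, so
$$
\sqrt K\big(\widehat m_K-\bar m_K(Q)\big)=K^{-1/2}\sum_k\big(\eta_k-\mathbb E_Q[\eta_k\mid\mathcal H_{k-1}]\big).
$$
Lemma 3(b) gives the normal limit. Because the sequence $Q_K$ is arbitrary, the maximal risk over $\mathcal M_K(C)$ converges to $\mathbb E\,\ell(\sqrt\Sigma|\zeta|)$.

*Step 3: the variance.* Step 1 gives $\|F^n-\widehat G-\widehat p-N\|_K\to0$, and $K^{-1}\sum_kN_k^2\to\Sigma$ by the ergodic theorem. So $\widehat\Sigma_K\to\Sigma$ in probability, under $P$ and hence under $Q_K$. For several payoffs, apply Steps 2 and 3 to linear combinations of the individual $\eta_k$ and residuals. ∎

**Proof of Corollary 2.** Size and power follow from Theorem 2. For optimality, take $Q_{S,t}$ with $t=-\delta/\mathbb E[SN_1]$. By (12), this is one of the stated alternatives. By (11) and the Neyman–Pearson lemma, the limiting power of any test of asymptotic level $\alpha$ is at most $\Phi(|t|\,\|S\|_2-z_{1-\alpha})$. Let $S\to N_1$. ∎

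**Proof of Theorem 3.** *Lower bound.* If the windows are independent with law $\pi\in\mathcal C$, then Assumptions 1–3 hold and $\mathcal M_K(C)\subset\mathcal S$. Apply Theorem 1(ii) with $\ell(x)=x^2\wedge a$. Let $a\to\infty$ and take the supremum over $\pi$.

*One hedge for all laws.* A law on continuous paths from zero belongs to $\mathcal C$ exactly when $R$ is a martingale, $R_u^2-\underline\sigma^2u$ is a submartingale, and $R_u^2-\overline\sigma^2u$ is a supermartingale. These conditions are preserved by mixtures. The Burkholder–Davis–Gundy inequality gives tightness and uniform bounds on all moments of $\sup_u|R_u|$, so the conditions are also preserved by weak limits. Thus $\mathcal C$ is convex and weakly compact.

Let $\mathcal U$ consist of the finitely supported vectors that use only trades with all $s_l\ge0$. For $u\in\mathcal U$, put
$$
\Gamma(\pi,u)=\operatorname{Var}_\pi\big(f(R_T)-\langle u,g^\circ\rangle\big).
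$$
This function is convex in $u$, and concave and weakly continuous in $\pi$. With independent windows, the residual after hedging on the current window's information is orthogonal to all gains. So the argument of Lemma 1(a) gives $\inf_u\Gamma(\pi,u)=\Sigma_\pi$.

The minimax theorem of Fan (1953) applies to a concave–convex function that is continuous in its concave argument on a compact set. It yields $\inf_u\max_\pi\Gamma=\Sigma^*$. Fix $u\in\mathcal U$ with $\max_\pi\Gamma(\pi,u)\le\Sigma^*+\varepsilon$.

*Upper bound.* Let $Q\in\mathcal S$, and compute the norms and the $m_k$ under $Q$. The conditional law of each window given the past lies in $\mathcal C$ almost surely. The positions are Lipschitz, so rounding changes $\langle u,g^\circ\rangle$ by $O(n^{-1/2})$ in $L^2$, uniformly in $Q$. Hence
$$
\|F-m-\langle u,g\rangle\|_K^2\le\Sigma^*+\varepsilon+o(1).
$$
All moments are bounded uniformly over $\mathcal S$, so the error terms of Lemma 2 vanish uniformly. Square that inequality and subtract $\|m\|_K^2$ from both sides. Uniformly in $Q$, this gives
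$$
K\,\mathbb E_Q\big[(\widehat m_K-\bar m_K(Q))^2\big]=\|F-m-\widehat G\|_K^2\le\Sigma^*+\varepsilon+o(1).
$$

*Proof of (6).* Let $w=(\overline\sigma^2+\underline\sigma^2)/2$. Then
$$
R_T^3-\int_0^T\{3R_u^2+3w(T-u)\}\,dR_u=3\int_0^TR_u(\sigma_u^2-w)\,du .
$$
The $L^2$ norm of the right side is at most $\frac32(\overline\sigma^2-\underline\sigma^2)\int_0^T\overline\sigma\sqrt u\,du$, which gives the upper bound.

For the lower bound, use volatility $\overline\sigma$ until $T/3$. Then let an independent fair coin select $\underline\sigma$ or $\overline\sigma$ for the rest of the window. The conditional expectation of $R_T^3$ evolves as an integral against $R$, except when the coin is revealed. At that moment it jumps by $2TR_{T/3}(\sigma_T^2-w)$. This jump is orthogonal to all gains, so it equals $N_1$. Its variance is the lower bound in (6). ∎

**Proof of Theorem 4.** A tilde denotes a batch sum divided by $\sqrt b$. By Assumption 4, $b\,\mathbb E[(\bar F_j-\mathbb E[F_1])^2]\le C/(j-1)$ for $j\ge2$. For $j=1$ this quantity is $O(b)=o(J)$. Therefore $\|Y-\widetilde D\|_J\to0$.

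Write $D_k$ as a bounded martingale difference plus one that is small in $L^2$. The normalized batch sums of the first part have bounded fourth moments. Since $y\mapsto y-\Pi(y)$ is 1-Lipschitz, it follows that $\|Y-\Pi(Y)\|_J\to0$. Burkholder's inequality, applied to each coordinate, bounds $\mathbb E|x_j|^4$ uniformly.

Put $\widehat G_k=\langle\beta_j,g_k\rangle$ for $k\in I_j$. By orthogonality,
$$
\|\widetilde D-\langle\beta,x\rangle\|_J^2=\Sigma_\infty+\|G^\infty-\widehat G\|_{Jb}^2 ,
$$
and the same identity holds for a fixed $u$. As in Step 1 of the proof of Theorem 2, Lemmas 1 and 2 give $\|G^\infty-\widehat G\|_{Jb}\to0$. Consequently,
$$
\sqrt K\big(\widehat m_K^\infty-\mathbb E[F_1]\big)=K^{-1/2}\sum_kN_k^\infty+o_P(1),\qquad
\widehat\Sigma_K^\infty=J^{-1}\sum_j(\widetilde N_j^\infty)^2+o_P(1).\tag{13}
$$
For bounded martingale differences, the within-batch cross terms in the last average have mean zero and variance $O(1/J)$. The diagonal terms converge by ergodicity. Approximating $N_1^\infty$ in $L^2$ then gives $\widehat\Sigma_K^\infty\to\Sigma_\infty$ in probability.

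The density of $Q=Q_{S,t}$ is bounded in $L^2(P)$. Assumption 4 and the $L^2$ ergodic theorem give
$$
\sqrt K\big(e_K(Q)-\mathbb E[F_1]\big)=\mathbb E_Q\Big[\frac tK\sum_k\mathbb E[S_kD_k\mid\mathcal H_{k-1}]\Big]+o(1)\longrightarrow t\,\mathbb E[SN_1^\infty].
$$
The sum $K^{-1/2}\sum_k\mathbb E_Q[N_k^\infty\mid\mathcal H_{k-1}]$ has the same limit in probability. The normal limit now follows from (13) and Lemma 3(b). The lower bound follows from (11) as in Theorem 1(ii), on letting $S\to N_1^\infty$. ∎

### A.iii Proofs for Section 4

**Proof of Theorem 5.** The density satisfies $\mathbb E[Z^2]\le e^c$, so $Q=Q_K^\lambda\in\mathcal B_K(e^c)$. Its increment over window $k$ is $\int Z\lambda\,dX\in\mathcal G_k$. By (10), $\mathbb E_Q[N_k\mid\mathcal H_{k-1}]=0$.

Take $\eta$ as in the proof of Theorem 2. Lemma 3(a), applied to $\eta-N$, shows that $K^{-1/2}\sum_k\mathbb E_Q[\eta_k\mid\mathcal H_{k-1}]\to0$. Lemma 3(b) then gives the normal limit. Consistency of $\widehat\Sigma_K$ carries over from $P$.

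For the converse, write $G_k-G_k'=\int\chi\,dX$ over window $k$. Let $H_k$ be this integral stopped when its quadratic variation reaches one. Choose $\lambda=K^{-1/2}\chi$ up to that time and zero for the rest of the window, so that $c=1$ is admissible. Then $Z_k/Z_{k-1}=1+K^{-1/2}H_k+O_{L^2}(K^{-1})$. With $\eta_k^\circ=N_k+G_k-G_k'$, the ergodic theorem gives
$$
K^{-1/2}\sum_k\mathbb E_Q[\eta_k^\circ\mid\mathcal H_{k-1}]\xrightarrow{p}\mathbb E[H_1\eta_1^\circ]=\mathbb E\Big[1\wedge\int_0^T\chi^2\,d[X]\Big]>0 .
$$
By Lemma 3, this number is the mean of the normal limit. ∎

**Proof of Theorem 6.** Let $\mathcal G_k^0$ be the closure of the modified elementary gains. The expression (8) is unchanged when $X$ is replaced by $M$. These gains therefore have conditional mean zero, and the modified vectors $g_k$ have bounded fourth moments. The space $\mathcal G_k^0$ is stable under multiplication by bounded $\mathcal H_{k-1}$-measurable variables. The proof of Lemma 1(a) applies as written.

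The only other input to Theorems 1 and 2 and Corollary 2 is Lemma 1(b). The two claims below replace Yor's theorem in its proof, and they also identify $\Sigma^0$.

*Claim 1. If $f\in L^2$ is an $L^1$ limit of modified elementary gains, then $f=\int\phi\,dM$ for a neutral, $(\mathcal F_t)$-predictable $\phi$ with $\mathbb E\int\phi^2du<\infty$.*

Write the gains as $\int\phi^r\,dM$, and work in the larger filtration. By Doob's inequality, these continuous martingales converge uniformly in probability to the martingale closed by $f$. For continuous martingales this implies $\int(\phi^r-\phi^{r'})^2\,d[M]\to0$ in probability. Since $\sigma\ge\underline\sigma$, the $\phi^r$ converge in probability, in $L^2(du)$, to a process $\phi$. This limit is neutral and $(\mathcal F_t)$-predictable, and $\int\phi\,dM$ is the martingale closed by $f$. Hence $\underline\sigma^2\,\mathbb E\int\phi^2du\le\mathbb E[f^2]$.

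*Claim 2. Every such integral lies in $\mathcal G_1^0$.*

Replace $\phi$ on $(T-\varepsilon,T]$ by its average over that interval. By neutrality, this average equals $-\varepsilon^{-1}\int_0^{T-\varepsilon}\phi\,du$, so it is known at time $T-\varepsilon$. The squared error in $L^2(P\otimes du)$ is at most $\mathbb E\int_{T-\varepsilon}^T\phi^2du$, which tends to zero.

For fixed $\varepsilon$, approximate $\phi$ on $[0,T-\varepsilon]$ by bounded simple positions, and adjust the last interval to restore neutrality. The gains converge in $L^2$ because $\sigma\le\overline\sigma$.

Finally, every bounded simple neutral position is a finite sum of positions of the form (8). To see this, remove its value on each interval in turn by subtracting one such position. What remains is neutral and supported on the last interval, where it is constant, so it is zero. ∎

### A.iv Derivation of the Heston bound

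**Proof of Proposition 1.** The variance process is recovered from $[R]$, so both Brownian motions are adapted to the price filtration. Solving the linear moment equations gives
$$
\mathbb E[R_T^3\mid\mathcal F_u]=R_u^3+3R_u\,c_2(T-u,v_u)+c_3(T-u,v_u),
$$
where
$$
c_2(\tau,v)=\theta\tau+(v-\theta)A(\tau),\qquad c_3(\tau,v)=3\rho\xi\Big\{\theta\,\frac{\tau-A(\tau)}\kappa+(v-\theta)B(\tau)\Big\}.
$$
In particular $m=c_3(T,\theta)$.

Write $W^v=\rho W^x+\sqrt{1-\rho^2}\,W^\perp$ and apply Itô's formula. The integral against $W^x$ is a gain, and the integral against $W^\perp$ is orthogonal to all gains. Hence
$$
N_1=3\xi\sqrt{1-\rho^2}\int_0^T\{R_uA(T-u)+\rho\xi B(T-u)\}\sqrt{v_u}\,dW^\perp_u .
$$
We have $\mathbb E[v_u]=\theta$ and $\mathbb E[R_uv_u]=\rho\xi\theta A(u)$. The function $q(u)=\mathbb E[R_u^2v_u]$ solves
$$
q'=\kappa(\theta^2u-q)+\theta^2+\frac{\xi^2\theta}{2\kappa}(1-e^{-2\kappa u})+2\rho^2\xi^2\theta A(u),\qquad q(0)=0 .
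$$
Since $B'+\kappa B=A$, the stated $q$ is the solution. The Itô isometry gives the formula for $\Sigma$.

Next, $\mathbb E[R_T^2]=\theta T$ and $\mathbb E[R_T^4]=6\int_0^Tq(u)\,du\ge3\theta^2T^2$. Corollary 1 then gives the bound on $\operatorname{Var}(\frac32L)$.

As $T\to0$, we have $m\sim\frac32\rho\xi\theta T^2$ and $\Sigma\sim\frac34\xi^2(1-\rho^2)\theta^2T^4$. This proves (9). ∎
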